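# Sharp iteration and evaluation complexity of Inexact Restoration for smooth problems with bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Krejić, and Martínez [*Mathematics of Computation* 89, pp. 253–278, 2020] analyzed an Inexact Restoration method, with regularization of order $\nu\in\{2,3\}$, for minimizing a function that can only be evaluated inexactly. They proved that $O(\varepsilon_{feas}^{-1})$ iterations miss the accuracy tolerance and $O(\varepsilon_{opt}^{-\nu/(\nu-1)})$ iterations miss the optimality tolerance. Here the same method is studied with a step-dependent complementarity tolerance in its subproblems. We assume in addition that iterates and multipliers are bounded, that the inexact functions are uniformly smooth with errors at most proportional to the accuracy measure, and that the true objective and the constraints are of class $C^q$, $q\ge\nu$.

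Let $d$ be the smaller of the number of variables and the largest nullity of a KKT matrix. If $d\ge1$ and $\chi=\min\{1,(d-1)/(q-1)\}$, the two exponents become $(1+(\nu-1)\chi)/\nu$ and $1/(\nu-1)+\chi$. They are smaller than the known ones whenever $d<q$, and they cannot be lowered further for this method. If $d=0$, both bounds are logarithmic. For $C^\infty$ data, both known bounds can be replaced by their $\nu$-th roots, up to an arbitrarily small loss in the exponent. Neither convexity nor a Łojasiewicz-type inequality is needed. In general, the constants depend on the problem and on its dimension.

**Key words:** Inexact Restoration, worst-case evaluation complexity, regularization, quantitative Sard theorem.

**2020 Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C60.

## 1 Introduction

Most worst-case analyses in nonconvex optimization divide the total possible decrease of the objective by the decrease guaranteed at one iteration. This gives $O(\varepsilon^{-2})$ iterations for gradient methods, $O(\varepsilon^{-3/2})$ for cubic regularization [16], and $O(\varepsilon^{-\nu/(\nu-1)})$ for regularization of order $\nu$ [4], also with dynamically controlled evaluation errors [3]. For a fixed problem, $O$ may be replaced by $o$ [13], but the exponents are sharp [11, 12]. Moreover, no finite order of smoothness allows a deterministic first-order method a dimension-free bound better than $\varepsilon^{-5/3}$ [22]. In the examples behind these lower bounds, either the iterates escape to infinity or the dimension grows as $\varepsilon$ decreases.

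More is known about bounded sequences when the objective has the Kurdyka–Łojasiewicz property. The steps are then summable [2, 14, 24], which gives $O(\varepsilon^{-1})$ iterations for gradient methods and $O(\varepsilon^{-1/2})$ for cubic regularization. Smoothness does not imply that property, and bounded descent sequences of $C^\infty$ functions may have infinite length [1]. In fixed dimension, smaller exponents are also obtained by algorithms that sample the domain on grids [8, 18, 23].

The present work concerns the problem

$$\text{Minimize (with respect to } x)\ f(x,y)\ \text{ subject to }\ h(y)=0\ \text{ and }\ x\in\Omega, \tag{1}$$

$$\Omega=\{x\in\mathbb R^n \mid c_E(x)=0,\ c_I(x)\le 0\}, \tag{2}$$

where $c_E:\mathbb R^n\to\mathbb R^m$ and $c_I:\mathbb R^n\to\mathbb R^p$. The variable $y$ belongs to an abstract set $Y$ and identifies an approximation of the objective, such as a sample or a mesh. The number $h(y)\ge0$ measures its inaccuracy.

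Building on [5, 15], Birgin, Krejić, and Martínez [6] gave an Inexact Restoration (IR) method for (1) in which the accuracy may go down as well as up. Their main results, Theorems 3.1 and 3.2 of [6], bound the number of iterations with $h(y_k)>\varepsilon_{feas}$ by $O(\varepsilon_{feas}^{-1})$. They bound the number of iterations at which the gradient of the Lagrangian exceeds $\varepsilon_{opt}$ by $O(\varepsilon_{opt}^{-2})$ if $\nu=2$ and by $O(\varepsilon_{opt}^{-3/2})$ if $\nu=3$. IR complexity results for infeasible iterates and inexact constraints were given in [9, 10].

Our objective is to lower both exponents of [6]. We make one change in the method: the complementarity tolerance of the subproblems decreases with the step. We also add three hypotheses:

- Iterates and multipliers are bounded. This holds, for instance, if $\Omega$ is compact and satisfies the Mangasarian–Fromovitz constraint qualification.
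- The functions $f(\cdot,y)$ have uniformly Lipschitz derivatives of order $\nu-1$, and their values differ from those of a true objective $F$ by $O(h(y))$.
- $F$ and the constraints are of class $C^q$, with $q\ge\nu$.

Let $d$ be the smaller of $n$ and the largest nullity of a KKT matrix of the true problem. For $d\ge1$, define

$$\chi=\min\Big\{1,\frac{d-1}{q-1}\Big\},\qquad a=\frac{1+(\nu-1)\chi}{\nu}. \tag{3}$$

We obtain the following exponents of $1/\varepsilon_{feas}$ and $1/\varepsilon_{opt}$, where $\zeta>0$ is arbitrary.

| | $\nu=2$, feas. | $\nu=2$, opt. | $\nu=3$, feas. | $\nu=3$, opt. |
|---|---|---|---|---|
| Bounds of [6] | $1$ | $2$ | $1$ | $3/2$ |
| Here, $C^q$ data | $(1+\chi)/2$ | $1+\chi$ | $(1+2\chi)/3$ | $1/2+\chi$ |
| Here, $C^\infty$ data | $1/2+\zeta$ | $1+\zeta$ | $1/3+\zeta$ | $1/2+\zeta$ |

If $d=0$, the bounds are logarithmic. If $d<\nu$, there is a gain already for $q=\nu$. The bounds also hold for the gradient of the true Lagrangian and for regularization of any order. For unconstrained problems that are strongly convex along a subspace of fixed codimension, with uniformly bounded derivatives, the constants do not depend on $n$. To our knowledge, the bounds for $C^q$ data are new even when evaluations are exact.

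We also prove that the exponents for $C^q$ data are optimal for the method, for all $d\ge1$ and $q\ge\nu$. The case $d\ge q$ shows that the exponents of [6] cannot be lowered without additional hypotheses. This optimality refers to the method only. Algorithms that sample the whole domain can have smaller exponents when $n$ is small compared with $q$.

The proofs use several earlier ideas. The estimate of almost critical values through Taylor polynomials on small balls is due to Yomdin [20, 21], and we adapt it to approximate KKT points. Replacing dimension by nullity in Sard-type theorems goes back to Smale [17]. Almost critical values of semialgebraic functions were used to study inexact subgradient methods in [7]. Our slow example is modeled on Whitney's function [19]. The link with IR is Theorem 2.1: whatever rule selects the accuracy, only a bounded number of iterations of a given size can occur near one value of $F$.

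Section 2 recalls the main algorithm and proves that theorem. Section 3 describes the optimization phase and establishes the complexity bounds and their sharpness. Section 4 contains final remarks.

**Notation.** The Euclidean norm and the induced operator norms are denoted by $\|\cdot\|$, and $B(x,t)$ is the closed ball with center $x$ and radius $t$. We write $c=(c_E,c_I)$ and $w=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$, and $\nabla c$ is the transposed Jacobian. The letter $C$ denotes positive constants that may change from line to line and do not depend on the iteration or on the tolerances.

## 2 Main algorithm

The algorithm below is Algorithm 2.1 of [6]. It has no stopping criterion and uses the merit function

$$\Phi(x,y,\theta)=\theta f(x,y)+(1-\theta)h(y).$$

**Algorithm 2.1.** The data are $x_0\in\Omega$, $y_0\in Y$, $\theta_0,r\in(0,1)$, $\alpha,\beta>0$, and an integer $\nu\ge2$. For $k=0,1,2,\dots$, perform the following steps.

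**Step 1.** *Restoration phase.* Find $y_k^{\rm re}\in Y$ with

$$h(y_k^{\rm re})\le r h(y_k),\qquad f(x_k,y_k^{\rm re})\le f(x_k,y_k)+\beta h(y_k). \tag{4}$$

**Step 2.** *Penalty parameter.* Let $\theta_{k+1}$ be the largest $\theta\in(0,\theta_k]$ for which

$$\Phi(x_k,y_k^{\rm re},\theta)\le\Phi(x_k,y_k,\theta)+\frac{1-r}{2}\big(h(y_k^{\rm re})-h(y_k)\big). \tag{5}$$

**Step 3.** *Optimization phase.* Find $y_{k+1}\in Y$ and $x_{k+1}=x_k+s_k\in\Omega$ with

$$f(x_{k+1},y_{k+1})\le f(x_k,y_k^{\rm re})-\alpha\|s_k\|^\nu, \tag{6}$$

$$\Phi(x_{k+1},y_{k+1},\theta_{k+1})\le\Phi(x_k,y_k,\theta_{k+1})+\frac{1-r}{2}\big(h(y_k^{\rm re})-h(y_k)\big). \tag{7}$$

The first two assumptions are those of [6].

**Assumption A1** *Step 1 can be carried out at every iteration.*

**Assumption A2** *The function $h$ is bounded above by $h_{\max}>0$, and $f$ is bounded below on $\Omega\times Y$ by $f_{\min}$.*

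We abbreviate $f_k=f(x_k,y_k)$, $h_k=h(y_k)$, and $\rho_k=1/\theta_k-1$. The size of iteration $k\ge1$ is

$$e_k=h_k+\|s_{k-1}\|^\nu. \tag{8}$$

Lemma 2.1 collects what we need from Lemmas 2.3 and 2.4, Corollary 2.1, and Theorems 2.1 and 2.2 of [6].

**Lemma 2.1** ([6]) *Under Assumptions A1 and A2, Algorithm 2.1 is well defined. The sequence $\{\rho_k\}$ is positive, non-decreasing, and bounded by a number $\rho_{\max}$ that depends only on $\theta_0$, $\beta$, and $r$. Moreover, $\sum_{k\ge1}e_k\le S$, where $S$ depends only on the parameters of the algorithm, $h_{\max}$, and $f_0-f_{\min}$.*

The next assumption says that $h$ does measure the evaluation error.

**Assumption A3** *There are a function $F:\mathbb R^n\to\mathbb R$, a number $\bar\beta\ge0$, and an open set $U$ containing all the balls $B(x_k,1)$ such that*

$$|f(x,y)-F(x)|\le\bar\beta\,h(y)\quad\text{for all }x\in U,\ y\in Y. \tag{9}$$

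An estimate of this kind is a natural way of verifying Assumption A1. Under (9), the first inequality in (4) implies the second whenever $\beta\ge(1+r)\bar\beta$.

Neither $f_k$ nor $F(x_k)$ needs to be monotone. In the following lemma, we construct a quantity that stays within $O(h_k)$ of $F(x_k)$ and decreases at all but a bounded number of iterations. Define

$$b=\frac{(1-r)^2}{2},\qquad \vartheta=\frac{b}{2\beta},\qquad b_0=\frac{\min\{b/4,\vartheta\alpha\}}{1+\vartheta},\qquad V_k=f_k+\frac{\rho_k}{1+\vartheta}\,h_k .$$

**Lemma 2.2** *Under Assumptions A1 and A2, the inequality*

$$V_k-V_{k+1}\ge b_0\big(h_k+\|s_k\|^\nu\big) \tag{10}$$

*fails for at most $4\rho_{\max}/b$ indices $k$.*

*Proof:* By (4), the last term of (7) is at most $-bh_k$. Dividing (7) by $\theta_{k+1}\in(0,1)$, we get

$$f_{k+1}+\rho_{k+1}h_{k+1}\le f_k+\rho_{k+1}h_k-bh_k .$$

By (4) and (6),

$$f_{k+1}\le f_k+\beta h_k-\alpha\|s_k\|^\nu .$$

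Adding $\vartheta$ times the second inequality to the first gives

$$(1+\vartheta)(V_k-V_{k+1})\ge\Big(\frac b2-(\rho_{k+1}-\rho_k)\Big)h_k+\vartheta\alpha\|s_k\|^\nu .$$

Thus, (10) holds unless $\rho_{k+1}-\rho_k>b/4$. By Lemma 2.1, this happens at most $4\rho_{\max}/b$ times. $\square$

Lemma 2.1 limits the total number of iterations of size about $\eta$ to $O(1/\eta)$. The next theorem is a local version of that bound.

**Theorem 2.1** *Suppose that Assumptions A1–A3 hold. For every $\eta>0$ and every interval $I$ of length $\eta$, the number of indices $k\ge1$ with*

$$\eta/2<e_k\le\eta\quad\text{and}\quad F(x_k)\in I$$

*is at most*

$$N_0=2\Big(1+\frac{4\rho_{\max}}b\Big)\Big\lceil\frac{2(1+2\bar\beta+2\rho_{\max})}{b_0}\Big\rceil .$$

*Proof:* Cut the sequence of indices between $k$ and $k+1$ whenever (10) fails. By Lemma 2.2, this produces at most $1+4\rho_{\max}/b$ blocks, and $V_k$ is non-increasing on each of them.

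For the indices being counted, (9) gives $|V_k-F(x_k)|\le(\bar\beta+\rho_{\max})\eta$. Hence, their values $V_k$ lie in an interval of length $(1+2\bar\beta+2\rho_{\max})\eta$. Divide it into $\lceil 2(1+2\bar\beta+2\rho_{\max})/b_0\rceil$ pieces of length at most $b_0\eta/2$.

If three of these indices $i<k<j$ belong to one block, then (10), applied at $k-1$ and at $k$, gives

$$V_i-V_j\ge V_{k-1}-V_{k+1}\ge b_0e_k>b_0\eta/2 .$$

So $V_i$ and $V_j$ cannot lie in the same piece. Therefore, each block contributes at most two indices per piece. $\square$

## 3 Algorithms for the optimization phase

By Theorem 2.1, counting iterations of size $\eta$ amounts to covering the corresponding values $F(x_k)$ by intervals of length $\eta$. In this section, we show that these values are almost critical and that, for smooth problems, few intervals are needed.

**Algorithm 3.1.** The parameters $\delta,\kappa,\sigma_{\min}>0$ and $\tau>1$ do not depend on $k$.

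**Step 1.** Choose a symmetric matrix $H_k$ and any $y\in Y$. Set $\sigma\leftarrow0$.

**Step 2.** Define

$$\mathcal M(s)=\nabla_xf(x_k,y)^Ts+\tfrac12s^TH_ks+\sigma\|s\|^\nu. \tag{11}$$

Try to find $s\in\mathbb R^n$ and $w=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ such that

$$\mathcal M(s)\le0,\qquad x_k+s\in\Omega, \tag{12}$$

$$\|\nabla\mathcal M(s)+\nabla c(x_k+s)w\|\le\kappa\|s\|^{\nu-1}, \tag{13}$$

$$\|\min\{-c_I(x_k+s),\mu\}\|\le\min\{\delta,\kappa\|s\|^\nu\}. \tag{14}$$

**Step 3.** If they were found and $s_k=s$, $y_{k+1}=y$ satisfy (6) and (7), return these values and $w_{k+1}=w$. Otherwise, set $y\leftarrow y_k^{\rm re}$ and $\sigma\leftarrow\max\{\sigma_{\min},\tau\sigma\}$, and go to Step 2.

In [6], the right-hand side of (14) is $\delta$. This is the only difference, and it disappears when there are no inequality constraints. A global minimizer of $\mathcal M$ subject to $x_k+s\in\Omega$ that satisfies the KKT conditions fulfills (12)–(14).

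**Assumption A4** *There are $\bar\sigma,\gamma>0$ such that Step 2 succeeds whenever $\sigma\ge\bar\sigma$, every trial pair $(s,y)$ satisfies*

$$f(x_k+s,y)\le f(x_k,y)+\nabla_xf(x_k,y)^Ts+\tfrac12s^TH_ks+\gamma\|s\|^\nu, \tag{15}$$

*and every accepted pair satisfies*

$$\|\nabla_xf(x_k+s,y)-\nabla_xf(x_k,y)-H_ks\|\le\gamma\|s\|^{\nu-1}. \tag{16}$$

This follows from Assumptions A3–A5 of [6] when $\nu=2$, and from Assumptions A6 and A7 of [6] when $\nu=3$. The next lemma repeats, in short form, the argument of Lemmas 3.1–3.4 of [6].

**Lemma 3.1** *Suppose that Assumptions A1 and A4 hold, and let $\sigma_{\max}=\max\{\sigma_{\min},\tau\bar\sigma,\tau(\gamma+\alpha)\}$. Algorithm 3.1 returns after at most $2+\log_\tau(\sigma_{\max}/\sigma_{\min})$ trials. With $C_1=\kappa+\gamma+\nu\sigma_{\max}$, for all $k\ge1$,*

$$\|\nabla_xf(x_k,y_k)+\nabla c(x_k)w_k\|\le C_1\|s_{k-1}\|^{\nu-1},\qquad \|\min\{-c_I(x_k),\mu_k\}\|\le C_1\|s_{k-1}\|^\nu. \tag{17}$$

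*Proof:* From the second trial on, $y=y_k^{\rm re}$. If also $\sigma\ge\max\{\bar\sigma,\gamma+\alpha\}$, then Step 2 succeeds, and (12) and (15) give (6). In that case $\Phi(x_k+s,y,\theta_{k+1})\le\Phi(x_k,y_k^{\rm re},\theta_{k+1})$, so (5) gives (7). Thus, $\sigma$ never exceeds $\sigma_{\max}$, which bounds the number of trials.

The gradient of $\sigma\|s\|^\nu$ has norm $\nu\sigma\|s\|^{\nu-1}$. Hence, (17) follows from (13), (14), and (16). $\square$

The iteration bounds below use no property of the optimization phase other than (6), (7), and (17) with some constant $C_1$. We need two further assumptions.

**Assumption A5** *For every $y\in Y$, the derivative of order $\nu-1$ of $f(\cdot,y)$ is Lipschitz continuous on $U$, with a constant $L$ independent of $y$. The functions $F$ and $c$ are of class $C^q$ on $\mathbb R^n$, for some integer $q\ge\nu$.*

**Assumption A6** *The pairs $(x_k,w_k)$, $k\ge1$, belong to a compact set $Z\subset\Omega\times\mathbb R^m\times\mathbb R^p_+$.*

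Note that smoothness of order $q$ is not required of the approximations $f(\cdot,y)$. Let $\mathcal L(x,w)=F(x)+w^Tc(x)$ be the true Lagrangian, and define

$$\pi_k=\max\big\{\|\nabla_xf(x_k,y_k)+\nabla c(x_k)w_k\|,\ \|\nabla_x\mathcal L(x_k,w_k)\|\big\}.$$

The first term is the optimality measure of [6]. Lemma 3.2 shows that $e_k$ controls both terms.

**Lemma 3.2** *Suppose that Assumptions A2, A3, A5, and A6 and the inequalities (17) hold. There is $C_2\ge1$ such that, for all $k\ge1$,*

$$\pi_k\le C_2\,e_k^{1-1/\nu},\qquad \|\min\{-c_I(x_k),\mu_k\}\|\le C_2\,e_k. \tag{18}$$

*Proof:* In view of (17), it suffices to prove that

$$\|\nabla_xf(x_k,y_k)-\nabla F(x_k)\|\le C\,h_k^{1-1/\nu}. \tag{19}$$

If $h_k=0$, this follows from (9). Otherwise, fix a unit vector $v$ and let

$$\varphi(t)=f(x_k+tv,y_k)-F(x_k+tv),\qquad t\in[0,1].$$

Then $|\varphi|\le\bar\beta h_k$. Since the iterates are bounded, $\varphi^{(\nu-1)}$ has a Lipschitz constant $L'$ independent of $k$ and $v$.

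Let $t_0=(h_k/h_{\max})^{1/\nu}\le1$. The Taylor polynomial of $\varphi$ of degree $\nu-1$ at zero is bounded on $[0,t_0]$ by $\bar\beta h_k+L't_0^\nu$. Markov's inequality for the derivative of a polynomial gives

$$|\varphi'(0)|\le 2(\nu-1)^2\,\frac{\bar\beta h_k+L't_0^\nu}{t_0}\le C\,h_k^{1-1/\nu}.$$

As $v$ is arbitrary, (19) follows. $\square$

The proof of (19) does not use the boundedness of the multipliers. Consequently, under the remaining assumptions, A6 holds if $\Omega$ is compact and satisfies the Mangasarian–Fromovitz condition at every point. Indeed, $\nabla_xf(x_k,y_k)$ is then bounded, and $s_k\to0$ by Lemma 2.1. If $\|w_k\|\to\infty$ along a subsequence, (17) shows that a limit point $(x,\lambda,\mu)$ of $(x_k,w_k/\|w_k\|)$ satisfies $\nabla c_E(x)\lambda+\nabla c_I(x)\mu=0$, $\mu\ge0$, and $\mu^Tc_I(x)=0$. This contradicts the constraint qualification.

### 3.1 Almost critical values

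The results of this subsection do not involve the algorithm. They hold for any $F$ and $c$ of class $C^q$, any compact set $Z\subset\Omega\times\mathbb R^m\times\mathbb R^p_+$, and any constant $C_2$. For $\eta\in(0,1]$, define

$$Z(\eta)=\big\{(x,w)\in Z\ \big|\ \|\nabla_x\mathcal L(x,w)\|\le C_2\eta^{1-1/\nu},\ \|\min\{-c_I(x),\mu\}\|\le C_2\eta\big\},$$

and let $X(\eta)$ be its projection onto the space of the variables $x$.

Let $J$ range over the index sets with $\{1,\dots,m\}\subset J\subset\{1,\dots,m+p\}$. Denote by $Z_J(\eta)$ the set of points of $Z(\eta)$ such that

$$|c_i(x)|\le C_2\eta\ \text{ for }i\in J,\qquad |w_i|\le C_2\eta\ \text{ for }i\notin J.$$

Then $Z(\eta)$ is the union of the sets $Z_J(\eta)$. Define

$$G_J(x,w)=\big(\nabla_x\mathcal L(x,w),\ c_J(x),\ (w_i)_{i\notin J}\big).$$

The zeros of $G_J$ in $Z$ are KKT pairs for the minimization of $F$ on $\Omega$. The Jacobian of $G_J$ has the same nullity as the KKT matrix

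$$\begin{pmatrix}\nabla^2_{xx}\mathcal L(x,w)&\nabla c_J(x)\\ \nabla c_J(x)^T&0\end{pmatrix}. \tag{20}$$

Let $d_Z$ be the largest nullity of (20) over all $J$ and all zeros of $G_J$ in $Z$, with $d_Z=0$ if there are no zeros. We call

$$d=\min\{n,d_Z\}$$

the *degeneracy* of the problem. Under linear independence of the active gradients and strict complementarity, $d$ is the largest nullity of the reduced Hessian of the Lagrangian. Without constraints, it is the largest nullity of $\nabla^2F$ at a critical point in $Z$.

We first cover the almost critical points.

**Lemma 3.3** *There is $C$ such that, whenever $0<\eta^{1-1/\nu}\le\xi\le1$, the set $X(\eta)$ is covered by at most $C\xi^{-d}$ balls of radius $\xi$ with centers in $X(\eta)$.*

*Proof:* If $d=n$, this holds because $Z$ is bounded. Assume that $d=d_Z$, fix $J$, and let $N=n+m+p$. On $Z_J(\eta)$ we have $\|G_J\|\le C\xi$.

At a zero of $G_J$ in $Z$, some $N-d$ components of $G_J$ have linearly independent gradients. Together with $d$ suitable coordinates, they form a $C^1$ map that is bi-Lipschitz on a bounded neighborhood of that zero. This map sends the part of $Z_J(\eta)$ in the neighborhood into

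$$[-C\xi,C\xi]^{N-d}\times[-C,C]^d .$$

Hence, that part is a union of at most $C\xi^{-d}$ sets of diameter at most $\xi$.

Finitely many such open neighborhoods cover the zeros of $G_J$ in $Z$. On the rest of $Z$, $\|G_J\|$ is bounded away from zero. So the neighborhoods cover $Z_J(\eta)$ when $\xi$ is below a fixed positive threshold. Above the threshold, the claim follows from the boundedness of $Z$. Taking the union over $J$ and projecting completes the proof. $\square$

To cover the values, we use Yomdin's quantitative Sard theorem for polynomials.

**Lemma 3.4** (Yomdin [20]; see also [21]) *For all positive integers $N$ and $q$, there is an integer $K$ with the following property. If $P$ is a real polynomial of degree at most $q$ in $N$ variables and $R,t>0$, then*

$$\{P(z)\mid \|z\|\le R,\ \|\nabla P(z)\|\le t\}$$

*is covered by $K$ intervals of length $Rt$.*

The integer $K$ does not depend on the coefficients of $P$. Since the Lagrangian is linear in $w$, the lemma can be applied without subdividing the space of multipliers. Let $\mathcal N(\eta)$ be the least number of intervals of length $\eta$ that cover $F(X(\eta))$.

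**Lemma 3.5** *There is $C$ such that, for all $\eta\in(0,1]$,*

$$\mathcal N(\eta)\le C\eta^{-\bar a},\qquad \bar a=\frac1\nu+\frac{\nu-1}{\nu}\cdot\frac{d-1}{q-1}. \tag{21}$$

*The bound also holds with $n$ in place of $d$. In that case, $C$ depends only on $n,m,p,q,\nu,C_2$, a bound on the norm of the points of $Z$, and bounds on the $q$-th derivative of $F$ and on the derivatives of $c$ of orders $1$ and $q$ within distance one of the projection of $Z$.*

*Proof:* Define $\xi\in(0,1]$ by $\xi^{q-1}=\eta^{1-1/\nu}$. Since $q\ge\nu\ge2$, we have

$$\xi\ge\eta^{1/\nu}\ge\eta^{1-1/\nu},\qquad \xi^q\ge\eta .$$

Fix one of the balls $B(\bar x,\xi)$ of Lemma 3.3 and an index set $J$. Let $\hat F$ and $\hat c_J$ be the Taylor polynomials of degree $q-1$ of $F$ and $c_J$ at $\bar x$. On the ball, their values have errors at most $C\xi^q$, and their first derivatives have errors at most $C\xi^{q-1}$. Consider the polynomial

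$$P(u,v)=\hat F(\bar x+\xi u)+v^T\hat c_J(\bar x+\xi u),$$

whose degree is at most $q$.

Take $(x,w)\in Z_J(\eta)$ with $x=\bar x+\xi u$ and $\|u\|\le1$, and put $v=w_J$. The point $(u,v)$ lies in a ball centered at the origin whose radius depends only on $Z$. Omitting the multipliers outside $J$ changes $\nabla_x\mathcal L$ by at most $C\eta$. Therefore,

$$\|\nabla_uP(u,v)\|\le C\xi\,\big(\eta^{1-1/\nu}+\eta+\xi^{q-1}\big)\le C\xi^q .$$

Moreover,

$$\|\nabla_vP(u,v)\|=\|\hat c_J(x)\|\le C(\eta+\xi^q)\le C\xi^q,\qquad |P(u,v)-F(x)|\le C\xi^q .$$

By Lemma 3.4, the values $F(x)$ at all these points lie in $K$ intervals of length $C\xi^q$. So they are covered by $C\xi^q/\eta$ intervals of length $\eta$. Summing over the balls and over $J$,

$$\mathcal N(\eta)\le C\xi^{q-d}/\eta=C\eta^{-1/\nu}\xi^{1-d}=C\eta^{-\bar a}.$$

For the last assertion, use the elementary covering of a bounded set by $C\xi^{-n}$ balls instead of Lemma 3.3. $\square$

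### 3.2 Complexity bounds

We can now prove the main result.

**Theorem 3.1** *Suppose that Assumptions A1–A3, A5, and A6 hold and that the optimization phase satisfies (17), as Algorithm 3.1 does under Assumption A4. Let $d$ be the degeneracy of the problem. There is $C$ such that the following statements hold for all $\varepsilon_{feas},\varepsilon_{opt}\in(0,1/2]$.*

1. *If $d\ge1$ and $\chi$ is given by (3), the number of iterations $k\ge1$ with $h(y_k)>\varepsilon_{feas}$ is at most*
$$C\,\varepsilon_{feas}^{-(1+(\nu-1)\chi)/\nu}, \tag{22}$$
*and the number of iterations with $\pi_k>\varepsilon_{opt}$ is at most*
$$C\,\varepsilon_{opt}^{-1/(\nu-1)-\chi}. \tag{23}$$

2. *If $d=0$, these numbers are at most $C|\log\varepsilon_{feas}|$ and $C|\log\varepsilon_{opt}|$, respectively.*

3. *If Algorithm 3.1 is used and Assumption A4 holds, then $x_k\in\Omega$ and $\|\min\{-c_I(x_k),\mu_k\}\|\le\delta$ for all $k\ge1$. The number of evaluations of $f$ and its derivatives needed to obtain an iterate with $h(y_k)\le\varepsilon_{feas}$ and $\pi_k\le\varepsilon_{opt}$ is at most a constant times the sum of the two bounds.*

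*Proof:* For $\eta\in(0,1/2]$, let $T(\eta)$ be the number of indices $k\ge1$ with $e_k>\eta$. By Lemma 2.1, at most $S$ indices have $e_k>1$.

If $2^{-j-1}<e_k\le2^{-j}$ for some $j\ge0$, then $x_k\in X(2^{-j})$ by (18). By Theorem 2.1, there are at most $N_0\,\mathcal N(2^{-j})$ such indices. Hence,

$$T(\eta)\le S+N_0\sum_{j\ge0,\ 2^{-j}>\eta}\mathcal N(2^{-j}). \tag{24}$$

If $d\ge1$, then $\bar a>0$, and (21) and (24) give $T(\eta)\le C\eta^{-\bar a}$. Lemma 2.1 also gives $T(\eta)\le S/\eta$. Since $a=\min\{1,\bar a\}$, we obtain $T(\eta)\le C\eta^{-a}$.

If $d=0$, apply Lemma 3.5 with $q=\nu$. Then $\bar a=0$, and (24) gives $T(\eta)\le C|\log\eta|$.

Now, $h(y_k)>\varepsilon_{feas}$ implies $e_k>\varepsilon_{feas}$. By (18), $\pi_k>\varepsilon_{opt}$ implies $e_k>(\varepsilon_{opt}/C_2)^{\nu/(\nu-1)}$. Since $a\nu/(\nu-1)=1/(\nu-1)+\chi$, items 1 and 2 follow. Item 3 follows from (12), (14), and the bound on the number of trials in Lemma 3.1. $\square$

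The constant $C$ is the same for all runs that satisfy the assumptions with the same constants and the same set $Z$. In particular, it does not depend on the rule that selects $y$ at Step 1 of Algorithm 3.1. If $d$ is replaced by $n$ in (3), the last assertion of Lemma 3.5 makes $C$ uniform over all problems with given dimensions and given bounds on the data.

Since $d\le n$, taking $q$ large gives the following consequence, with no restriction on the degeneracy.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, suppose that $F$ and $c$ are of class $C^\infty$. For every $\zeta>0$, the number of iterations with $h(y_k)>\varepsilon_{feas}$ or $\pi_k>\varepsilon_{opt}$ is*

$$O\big(\varepsilon_{feas}^{-1/\nu-\zeta}\big)+O\big(\varepsilon_{opt}^{-1/(\nu-1)-\zeta}\big).$$

Two special cases deserve mention. In the Sample Average Approximation setting of [6, Section 3.3], $Y$ is finite, $h$ is integer-valued, and $F$ is the average over the full sample. If the sampled functions and the constraints are of class $C^q$ and the iterates are bounded, then Assumptions A3 and A5 hold automatically.

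When $Y$ has one element and $h=0$, conditions (4)–(7) reduce to $F(x_{k+1})\le F(x_k)-\alpha\|s_k\|^\nu$. Theorem 3.1 then applies to every sequence with this property that satisfies (17) and has bounded iterates and multipliers. This includes bounded sequences of successful iterates of the high-order method of [4].

The next theorem gives a situation in which the constants are independent of the number of variables. The algorithm does not need to know the subspace in its statement.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, suppose that there are no constraints, that $\|x_k\|\le R$ for all $k$, and that the derivatives of $F$ of orders $2,\dots,q$ are bounded by $M$ on $\mathbb R^n$. Suppose also that there are $\omega>0$ and a subspace $E$ of codimension $d\ge1$ such that*

$$v^T\nabla^2F(x)v\ge\omega\|v\|^2\quad\text{for all }x\in\mathbb R^n,\ v\in E .$$

*Then (22) and (23) hold with this value of $d$. The constant depends only on $d,q,R,M,\omega,L,\bar\beta,C_1,h_{\max}$, $f_0-f_{\min}$, and the parameters of Algorithm 2.1.*

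*Proof:* The constants $S$, $N_0$, and $C_2$ depend only on the listed quantities. It remains to prove (21) with such a constant.

Write $x=(u,v)\in E^\perp\times E$. Let $v(u)$ minimize $F(u,\cdot)$, and let $\bar F(u)=F(u,v(u))$. By the implicit function theorem, $v(\cdot)$ is of class $C^{q-1}$. Differentiating $\nabla_vF(u,v(u))=0$ repeatedly and using $\|(\nabla^2_{vv}F)^{-1}\|\le1/\omega$, we bound its derivatives of orders $1,\dots,q-1$ in terms of $q$, $M$, and $\omega$. Since $\nabla\bar F(u)=\nabla_uF(u,v(u))$, the function $\bar F$ is of class $C^q$, and its $q$-th derivative is bounded in the same terms.

Suppose that $\|\nabla F(u,v)\|\le t$, where $t=C_2\eta^{1-1/\nu}$ and $\eta\le1$. Strong convexity along $E$ gives $\|v-v(u)\|\le t/\omega$ and

$$\|\nabla\bar F(u)\|\le(1+M/\omega)\,t,\qquad 0\le F(u,v)-\bar F(u)\le\frac{t^2}{2\omega}\le\frac{C_2^2}{2\omega}\,\eta .$$

Apply the last assertion of Lemma 3.5 to $\bar F$ on the ball of radius $R$ of the $d$-dimensional space $E^\perp$, with $(1+M/\omega)C_2$ in place of $C_2$. The values $\bar F(u)$ are covered by $C\eta^{-\bar a}$ intervals of length $\eta$. By the last inequality, so are the values $F(u,v)$, with a larger $C$. $\square$

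### 3.3 Sharpness

We now show that neither (22) nor (23) holds with a smaller exponent. A single problem serves for all small tolerances, and the lower bound applies even to the first iteration at which either tolerance is met.

**Theorem 3.3** *Let $q\ge\nu\ge2$ and $n\ge d\ge1$ be integers, let $a$ be given by (3), and let $0<a'<a$. For any values of $\theta_0,r,\alpha,\beta,\delta,\kappa,\sigma_{\min},\tau$, there are an unconstrained problem in $\mathbb R^n$ and a run of Algorithms 2.1–3.1 with the following properties. Assumptions A1–A6 hold, the degeneracy is at most $d$, and, for all sufficiently small $\eta>0$,*

$$h(y_k)>\eta\quad\text{and}\quad\|\nabla_xf(x_k,y_k)\|>\eta^{1-1/\nu}\qquad\text{for all }k\le\eta^{-a'}. \tag{25}$$

*Proof:* It suffices to treat $n=d$. For $n>d$, add to the objective half the squared norm of the remaining variables, and keep them equal to zero. In this proof, $[x]_1$ is the first coordinate of $x$, and $Q=B(0,1)\subset\mathbb R^d$.

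*A basic pattern.* Fix a real number $\bar q>\max\{q,d\}$ and a large odd integer $M$. Put

$$N=M^d,\qquad \varrho=\frac1{20\sqrt d\,M},\qquad \bar d=\frac{\log N}{\log(1/\varrho)} .$$

Since $\bar d\to d$ as $M\to\infty$, we may choose $\bar q$ and $M$ so that

$$a'':=\frac1\nu+\frac{\nu-1}{\nu}\cdot\frac{\bar d-1}{\bar q-1}>a'. \tag{26}$$

Divide the cube $[-1/(4\sqrt d),1/(4\sqrt d)]^d\subset\frac14Q$ into $N$ cubes of side $10\varrho$, with centers $z_i$. Take a $C^\infty$ embedded curve $\Gamma$ with two properties:

- Outside $\frac12Q$, it coincides with the first coordinate axis, with its positive orientation.
- It meets each ball $B(z_i,3\varrho)$ exactly in the diameter parallel to that axis.

For $d=1$, the curve is the real line. For $d\ge2$, run through the rows of the grid in alternate directions and join consecutive rows outside the cube. Number the centers in the order in which they are visited. Let $o_i=\pm1$ be the direction in which the $i$-th diameter is crossed, and define $S_i(x)=z_i+o_i\varrho x$.

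Choose a $C^\infty$ function on $\Gamma$ with negative derivative with respect to arc length, equal to $-[x]_1$ outside $\frac12Q$, and with derivative $-\varrho^{\bar q-1}$ on the $N$ diameters. This is possible because the total decrease inside $\frac12Q$ is $1$, while the diameters use only $6N\varrho^{\bar q}\le6/20$.

Extend this function to a thin tubular neighborhood of $\Gamma$ by making it constant along normal directions. The extension is affine near the diameters and near the outer part of the axis. By a partition of unity, we obtain $\phi\in C^\infty(\mathbb R^d)$ such that $-\nabla\phi$ is a positive multiple of the unit tangent at every point of $\Gamma$, and

$$\phi(x)=-[x]_1\ \text{ for }\|x\|\ge\tfrac34,\qquad \phi(S_ix)=\phi(z_i)-\varrho^{\bar q}[x]_1\ \text{ for }\|x\|\le2. \tag{27}$$

The function $\psi(x)=\phi(x)+[x]_1$ is supported in $\frac34Q$.

*The objective.* For a word $u=i_1\cdots i_j$ with letters in $\{1,\dots,N\}$, write $|u|=j$ and $S_u=S_{i_1}\circ\cdots\circ S_{i_j}$. Let $\iota(u)$ be the number of consecutive initial letters of $u$ that are equal to $N$. Define

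$$\mathcal T=\{u\mid |u|<(\iota(u)+1)^2\}.$$

This set contains the empty word, all words of the form $N\cdots N$, and every prefix of each of its elements. Let

$$F(x)=-[x]_1+\sum_{u\in\mathcal T}\varrho^{|u|\bar q}\,\psi(S_u^{-1}x). \tag{28}$$

The terms with $|u|=j$ have disjoint supports and $C^q$ norms $O(\varrho^{j(\bar q-q)})$. Hence, $F$ is of class $C^q$.

By (27) and induction on $|u|$, for every $u\in\mathcal T$ we have, on $S_u(2Q)$,

$$F=\text{constant}+\varrho^{|u|\bar q}\,\phi\circ S_u^{-1}+\big(\text{terms of (28) whose words properly extend }u\big). \tag{29}$$

The last terms are supported in the balls $S_{ui}(\frac34Q)$ with $ui\in\mathcal T$. Finally, multiply $F$ by a smooth compactly supported function equal to one on $3Q$. This makes $F$ bounded below and does not affect what follows.

*The curve.* Start from the first coordinate axis. For each $u\in\mathcal T$, in order of length, replace the diameter of $S_u(Q)$ parallel to the axis by $S_u(\Gamma\cap Q)$. This changes the curve only inside $S_u(\frac12Q)$.

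Let $Q_i=S_N^i(Q)$. Only finitely many words of $\mathcal T$ have $\iota(u)\le i$, so the part of the curve that precedes $Q_{i+1}$ changes finitely many times. The union of these initial parts is a smooth curve $\Gamma^*$ that tends to the common point of the balls $Q_i$.

For $x\in\Gamma^*\cap Q$, let $u$ be the longest word of $\mathcal T$ with $x\in S_u(Q)$, and call $j=|u|$ the level of $x$. The ball $B(x,\varrho^{j+1}/4)$ lies in $S_u(2Q)$ and misses every $S_{ui}(\frac34Q)$ with $ui\in\mathcal T$. So the last terms of (29) vanish on this ball, and $\Gamma^*$ follows $S_u(\Gamma)$ for an arc length of at least $\varrho^{j+1}/4$ after $x$. Consequently, $-\nabla F(x)$ points along $\Gamma^*$, and

$$C^{-1}\varrho^{j(\bar q-1)}\le\|\nabla F(x)\|\le C\varrho^{j(\bar q-1)}. \tag{30}$$

Furthermore, the curvature of that arc is at most $C\varrho^{-j}$, and $\|\nabla^2F\|\le C\varrho^{-j}\|\nabla F(x)\|$ on the ball.

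*The run.* Let $Y=[0,1]$, $h(y)=y$, $f(x,y)=F(x)$, $y_0=1$, and $y_k^{\rm re}=0$. Step 2 of Algorithm 2.1 gives $\theta_k=\theta:=\min\{\theta_0,(1+r)/2\}$ for all $k\ge1$.

Let $x_0$ be the point at which $\Gamma^*$ enters $Q_{i_0}$, for a large integer $i_0$. Given $x_k\in\Gamma^*$, of level $j\ge i_0$, define

$$g_k=\|\nabla F(x_k)\|,\qquad \ell_k=\Big(\frac{g_k}{2\alpha}\Big)^{1/(\nu-1)},\qquad H_k=\frac{g_k}{\ell_k}I,\qquad y_{k+1}=\theta\alpha\ell_k^\nu .$$

By (30), the ratio $\zeta_k=\ell_k\varrho^{-j}$ is at most $C\varrho^{j(\bar q-\nu)/(\nu-1)}$. Thus, $\zeta_k$ and $y_{k+1}$ are uniformly as small as we wish if $i_0$ is large.

Let $x_{k+1}$ be the point of $\Gamma^*$ at arc length $\ell_k$ after $x_k$. By the curvature bound,

$$s_k=-\frac{\ell_k}{g_k}\nabla F(x_k)+O(\zeta_k\ell_k).$$

By the Hessian bound, $\nabla F$ differs from $\nabla F(x_k)$ by $O(\zeta_kg_k)$ on $B(x_k,\ell_k)$. Therefore, with $\sigma=0$ in (11),

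$$\mathcal M(s_k)=-g_k\ell_k\big(\tfrac12+O(\zeta_k)\big),\qquad \|\nabla\mathcal M(s_k)\|=O(\zeta_kg_k),$$

$$F(x_{k+1})-F(x_k)=-g_k\ell_k\big(1+O(\zeta_k)\big).$$

Recall that $g_k=2\alpha\ell_k^{\nu-1}$. For large $i_0$, these estimates give (12), (13), and

$$F(x_{k+1})\le F(x_k)-\alpha\ell_k^\nu,$$

which implies (6) because $\|s_k\|\le\ell_k$. They also give (15) and (16) with a fixed $\gamma$. Condition (7) holds because

$$\theta\big(F(x_{k+1})-F(x_k)\big)+(1-\theta)y_{k+1}\le0\le\Big(1-\theta-\frac{1-r}2\Big)y_k .$$

Hence, the first trial is accepted at every iteration. Since $H_k$ is positive definite, Step 2 of Algorithm 3.1 is solvable for every $\sigma$. The iterates remain in $Q$, and Assumptions A1–A6 hold.

*The count.* For $i\ge i_0$, put $j_i=(i+1)^2$ and define $\eta_i$ by $\eta_i^{1-1/\nu}=\varrho^{j_i(\bar q-1)}$. All points of $\Gamma^*\cap Q$ that precede $Q_{i+1}$ have level less than $j_i$. By (30), every iterate before the entrance into $Q_{i+1}$ satisfies

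$$g_k\ge C^{-1}\eta_i^{1-1/\nu},\qquad y_k\ge C^{-1}\eta_i. \tag{31}$$

There are at least $N^{j_i-i-1}$ words with $\iota(u)=i$ and $|u|=j_i$. They do not belong to $\mathcal T$, but all their proper prefixes do. So, before entering $Q_{i+1}$, the curve crosses each of the corresponding balls $S_u(Q)$ along a diameter of length $2\varrho^{j_i}$. By (27) and (29), $\|\nabla F\|=\eta_i^{1-1/\nu}$ on these diameters.

Along one step, $\|\nabla F\|$ changes by a factor of at most two. Thus, every step whose arc meets one of these diameters has arc length at most $C\eta_i^{1/\nu}$. The number of iterates before $Q_{i+1}$ is therefore at least

$$C^{-1}N^{j_i-i-1}\varrho^{j_i}\eta_i^{-1/\nu}=\eta_i^{-a''+o(1)}\qquad(i\to\infty).$$

Given a small $\eta$, take the largest $i$ for which the two lower bounds in (31) exceed $\eta^{1-1/\nu}$ and $\eta$, respectively. Since $\log\eta_{i+1}/\log\eta_i\to1$, we have $\eta_i=\eta^{1+o(1)}$. Now (25) follows from (26). $\square$

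We close with two examples showing that condition (14) and Assumption A3 cannot simply be dropped. In both, $\nu=2$ and $\ell_k=(k+k_0)^{-t}$, with $t>1/2$ and $k_0$ large. The number of indices with $\ell_k>\varepsilon$ is of order $\varepsilon^{-1/t}$, and $1/t$ can be arbitrarily close to $2$.

First, consider the minimization of $F(u,v)=u+v^2/2$ subject to $-u\le0$, with exact evaluations. Here $d=0$. Take

$$u_k=5\alpha\sum_{j\ge k}\ell_j^2,\qquad v_k=(-1)^k\ell_k,\qquad \mu_k=1,\qquad H_k={\rm diag}\Big(0,\frac{\ell_k}{\ell_k+\ell_{k+1}}\Big).$$

With $\sigma=0$, (12) holds and the left-hand side of (13) vanishes. The decrease of $F$ is at least $5\alpha\ell_k^2\ge\alpha\|s_k\|^2$. The complementarity error is at most $\delta$, so this run is admissible under the fixed tolerance of [6]. However, $\pi_k=\ell_k$.

Second, let $\Omega=[-1,1]$, $Y=\{0,1,2,\dots\}$, $h(k)=r^k$, $x_0=0$, and $s_k=(-1)^k\ell_k$. Define

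$$f(x,0)=0,\qquad f(x,k+1)=f(x_k,k)-\alpha s_k(x-x_k).$$

These affine functions converge to a constant $F$, uniformly on bounded sets. The choices $y_0=0$, $y_{k+1}=y_k^{\rm re}=k+1$, $H_k=\alpha$, and $w_k=0$ define a run that satisfies every assumption except A3. Here $d\le1$, but $\pi_{k+1}=\alpha\ell_k$.

## 4 Final remarks

The usual complexity argument allows slow iterations to occur over the whole range of the objective. For a bounded run on a smooth problem, they can occur only near almost critical values, and these occupy a small part of the range when $q>d$. Under the error bound (9), the IR merit function ties the accuracy to the progress of the true objective closely enough for this observation to survive inexact evaluations. This is why the feasibility and optimality exponents improve together.

It is remarked in [6] that the worst-case estimates are pessimistic and that logarithmic behavior is expected under favorable conditions. Under the hypotheses of Theorem 3.1, nonsingularity of the KKT matrices is such a condition, for any rule of choosing the trial accuracy. Theorems 3.1 and 3.3 determine the worst-case exponents for every higher degeneracy.

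Two limitations remain. The constants of Theorem 3.1 may be very large in high dimension, and Theorem 3.2 removes this dependence only for a class of unconstrained problems. Also, as in the theorems of [6], all evaluations are counted equally, whatever their accuracy. Constrained versions of Theorem 3.2, and bounds that weight each evaluation by its cost, are left for future work.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* 16, pp. 531–547, 2005.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, *Mathematical Programming* 137, pp. 91–129, 2013.

[3] S. Bellavia, G. Gurioli, B. Morini, and Ph. L. Toint, Adaptive regularization algorithms with inexact evaluations for nonconvex optimization, *SIAM Journal on Optimization* 29, pp. 2881–2915, 2019.

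[4] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Mathematical Programming* 163, pp. 359–368, 2017.

[5] E. G. Birgin, N. Krejić, and J. M. Martínez, On the employment of Inexact Restoration for the minimization of functions whose evaluation is subject to errors, *Mathematics of Computation* 87, pp. 1307–1326, 2018.

[6] E. G. Birgin, N. Krejić, and J. M. Martínez, Iteration and evaluation complexity for the minimization of functions whose computation is intrinsically inexact, *Mathematics of Computation* 89, pp. 253–278, 2020.

[7] J. Bolte, T. Le, É. Moulines, and E. Pauwels, Inexact subgradient methods for semialgebraic functions, preprint, 2024.

[8] S. Bubeck and D. Mikulincer, How to trap a gradient flow, *Proceedings of the Conference on Learning Theory*, 2020.

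[9] L. F. Bueno, F. Larreal, and J. M. Martínez, Inexact restoration for minimization with inexact evaluation both of the objective function and the constraints, *Mathematics of Computation* 93, pp. 293–326, 2024.

[10] L. F. Bueno and J. M. Martínez, On the complexity of an Inexact Restoration method for constrained optimization, *SIAM Journal on Optimization* 30, pp. 80–101, 2020.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization, *SIAM Journal on Optimization* 20, pp. 2833–2852, 2010.

[13] S. Gratton, C.-K. Sim, and Ph. L. Toint, Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$, preprint, 2024.

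[14] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, *Mathematical Programming* 202, pp. 355–383, 2023.

[15] N. Krejić and J. M. Martínez, Inexact Restoration approach for minimization with inexact evaluation of the objective function, *Mathematics of Computation* 85, pp. 1775–1791, 2016.

[16] Y. Nesterov and B. T. Polyak, Cubic regularization of Newton's method and its global performance, *Mathematical Programming* 108, pp. 177–205, 2006.

[17] S. Smale, An infinite dimensional version of Sard's theorem, *American Journal of Mathematics* 87, pp. 861–866, 1965.

[18] S. A. Vavasis, Black-box complexity of local minimization, *SIAM Journal on Optimization* 3, pp. 60–80, 1993.

[19] H. Whitney, A function not constant on a connected set of critical points, *Duke Mathematical Journal* 1, pp. 514–517, 1935.

[20] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen* 264, pp. 495–515, 1983.

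[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.

[22] D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438, 2026.

[23] H. Zhou, M. Sugiyama, and T. Suzuki, Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds, arXiv:2610.02791, 2026.

[24] Y. Zhou, Z. Wang, and Y. Liang, Convergence of cubic regularization for nonconvex optimization under KL property, *Advances in Neural Information Processing Systems* 31, 2018.
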